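# A SHORT CONVERGENCE PROOF FOR AN INEXACT NONMONOTONE PROJECTED GRADIENT METHOD IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang and Yao proved that their inexact nonmonotone projected gradient method converges to a weak Pareto optimal point if the objectives are convex and continuously differentiable, the directions are scalarization compatible, and the value of some feasible point lies below all reference values of the line search. We give a short, self-contained proof of this theorem. An explicit nonincreasing quantity shows that the iterates converge, and passing to the limit in the projection inequality shows that the limit is weakly Pareto optimal. No stationarity theorem and no continuity result for the direction subproblem are needed. The same preparation gives brief proofs of their two nonconvex results: the Pareto stationarity of accumulation points, and the $O(1/\sqrt{k})$ bound on the smallest direction norm when the gradients are Lipschitz and some objective is bounded below.

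**Keywords.** Lyapunov function; Multiobjective optimization; Nonmonotone line search; Projected gradient method.

## 1. Introduction

The subject of this paper is the multiobjective problem

$$\min_{x\in C}F(x). \tag{1.1}$$

Here $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and the components of $F=(f_1,\dots,f_m)^\top$ have continuous gradients on an open set containing $C$.

The projected gradient method for such problems is due to Graña Drummond and Iusem [9]. For convex objectives and the Armijo rule, Fukuda and Graña Drummond proved convergence of the whole sequence, first with exact directions [7] and then with inexact ones [8]. Fazzio and Schuverdt [5] treated the average-type nonmonotone rule of Zhang and Hager [16]. More general nonmonotone rules were analyzed by Ferreira et al. [6] for a single objective, and by Pinheiro and Grapiglia [14] for nonconvex objectives with Hölder continuous gradients. Recently, Fan et al. [4] studied an inexact proximal method for convex multiobjective problems whose smooth parts have Lipschitz gradients.

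In [17], Zhao, Zhang and Yao combined inexact directions with a vector version of the nonmonotone rule of Huang et al. [11]. Their main result [17, Theorem 5.1] is the convergence of the iterates to a weak Pareto optimal point. It assumes convexity, scalarization compatible directions, and condition (A1) below, but no Lipschitz condition.

The only earlier proof of that theorem known to us is the one in [17]. It has two parts. The first sums the errors caused by nonmonotonicity and applies the quasi-Fejér theorem of [2]. The second identifies the limit by means of a nonconvex stationarity theorem. That theorem treats vanishing and nonvanishing stepsizes separately, using nested subsequences and a double limit. It also relies on two imported facts about the optimal value $\theta$ of the direction subproblem: its continuity [7] and the description of its zeros [9].

Our proof removes the second part. A single estimate for the line search shows that the directions tend to zero whenever the iterates converge, however the stepsizes behave. Optimality then follows by taking a limit in the same inequality that gives convergence. The first part reduces to the observation that one explicit quantity is nonincreasing. The line search estimate also replaces the separate arguments in [17] for the termination of backtracking and for the stepsize bound. We thus recover all three theorems of [17], with the same constants, from elementary calculus, the gradient inequality and the projection inequality.

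Several ingredients are known. The distance estimate is the standard one for projected gradient methods [7, 12], and the relations between consecutive reference values appear in [17]; see also [3, 14]. Using the last rejected trial step and the continuity of the gradient to obtain optimality is an idea from monotone scalar methods; see Bello Cruz and Nghia [1] and Salzo [15]. The passage from convergent distances to convergent iterates is Opial's argument [13]. Our contribution is to combine these ideas so that the intermediate results listed above become unnecessary.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves the facts about it that we need. The nonconvex results are in Section 4. The main theorem is proved in Section 5, which does not depend on Section 4, and Section 6 concludes.

## 2. Notations and Preliminary Results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $J_F(x)$ for the Jacobian of $F$ at $x$. For $a,b\in\mathbb R^m$, the relations $a\preceq b$ and $a\prec b$ mean that $a_i\le b_i$ for all $i$ and that $a_i<b_i$ for all $i$, respectively. Put $e:=(1,\dots,1)^\top\in\mathbb R^m$ and $\Lambda^m:=\{\lambda\in\mathbb R^m:0\preceq\lambda,\ \langle e,\lambda\rangle=1\}$.

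**Definition 2.1.** A point $x^*\in C$ is

(a) *weak Pareto optimal* for (1.1) if no $z\in C$ satisfies $F(z)\prec F(x^*)$;

(b) *Pareto stationary* for (1.1) if no $z\in C$ satisfies $J_F(x^*)(z-x^*)\prec0$.

We call $F$ convex if every $f_i$ is convex on $C$. In that case the gradient inequality holds:

$$J_F(x)(z-x)\preceq F(z)-F(x),\qquad x,z\in C. \tag{2.1}$$

The projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ satisfies

$$\langle u-P_\Omega(u),\,w-P_\Omega(u)\rangle\le0,\qquad u\in\mathbb R^n,\ w\in\Omega. \tag{2.2}$$

For $x\in C$ and $h\in C-x$, let

$$\omega(x,h):=\max_i\int_0^1\|\nabla f_i(x+sh)-\nabla f_i(x)\|\,ds.$$

Whether or not $F$ is convex, the fundamental theorem of calculus gives

$$F(x+h)\preceq F(x)+J_F(x)h+\omega(x,h)\|h\|\,e. \tag{2.3}$$

For every $x^*\in C$, the continuity of the gradients at $x^*$ gives

$$\omega(x,h)\to0\quad\text{as }(x,h)\to(x^*,0). \tag{2.4}$$

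## 3. The Algorithm and Properties

Fix $\beta>0$. For $x\in C$, set

$$\varphi_x(v):=\beta\max_i\langle\nabla f_i(x),v\rangle+\frac{\|v\|^2}{2},\qquad \theta(x):=\min_{v\in C-x}\varphi_x(v).$$

The minimum is attained because $\varphi_x$ is continuous and coercive, and $\theta(x)\le\varphi_x(0)=0$. We abbreviate $J_k:=J_F(x_k)$.

**Algorithm 3.1** ([17]).

**Step 1.** Take $\sigma\in[0,1)$, $0\le\eta_{\min}\le\eta_{\max}<1$, $\delta_{\max}<1$ and $0<\delta_{\min}<(1-\eta_{\max})\delta_{\max}$. Start from $x_0\in C$, with $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2.** Stop if some $\nabla f_i(x_k)$ is zero. Otherwise find $v_k\in C-x_k$ with

$$\varphi_{x_k}(v_k)\le(1-\sigma)\theta(x_k). \tag{3.1}$$

**Step 3.** Stop if $v_k=0$.

**Step 4.** Pick $\eta_k\in[\eta_{\min},\eta_{\max}]$, put $Q_{k+1}=\eta_kQ_k+1$, and pick $\delta_k\in[\delta_{\min},\delta_{\max}/Q_{k+1}]$. Let $\alpha_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which

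$$F(x_k+tv_k)\preceq C_k+Q_{k+1}\delta_k\,tJ_kv_k. \tag{3.2}$$

**Step 5.** Put

$$x_{k+1}=x_k+\alpha_kv_k,\qquad C_{k+1}=C_k-\frac{C_k-F(x_{k+1})}{Q_{k+1}}. \tag{3.3}$$

Increase $k$ by one and return to Step 2.

Since $\eta_kQ_k=Q_{k+1}-1$, formulas (3.2) and (3.3) are rearrangements of (3.4)–(3.6) in [17]. We call the vectors $C_k$ the reference values and denote their components by $C_k^i$.

A minimizer of $\varphi_{x_k}$ on $C-x_k$ satisfies (3.1), so Step 2 can be carried out. Moreover, (3.1) implies $\varphi_{x_k}(v_k)\le0$, that is,

$$J_kv_k\preceq-\frac{\|v_k\|^2}{2\beta}\,e. \tag{3.4}$$

Throughout, $c:=(1-\delta_{\max})/(2\beta)>0$.

**Proposition 3.1.** *Algorithm 3.1 is well-defined, and its iterates satisfy $x_k\in C$ and $F(x_k)\preceq C_k$. At every iteration at which it does not stop,*

$$0\preceq-\delta_{\min}\alpha_kJ_kv_k\preceq C_k-C_{k+1}, \tag{3.5}$$

$$\delta_{\min}\big(C_k-F(x_{k+1})\big)\preceq C_k-C_{k+1}, \tag{3.6}$$

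$$\alpha_k<1\ \Longrightarrow\ c\|v_k\|<\omega(x_k,2\alpha_kv_k). \tag{3.7}$$

*Proof.* Suppose that $x_k\in C$, $F(x_k)\preceq C_k$ and $1\le Q_k\le1/(1-\eta_{\max})$, as is the case for $k=0$, and that the algorithm does not stop at iteration $k$. Then $Q_{k+1}=\eta_kQ_k+1$ obeys the same bounds. Hence $\delta_{\min}<\delta_{\max}/Q_{k+1}$, and $\delta_k$ can be chosen.

Let $t\in(0,1]$, so that $x_k+tv_k\in C$. If $\omega(x_k,tv_k)\le c\|v_k\|$, then (2.3) and (3.4) give

$$F(x_k+tv_k)\preceq C_k+tJ_kv_k+ct\|v_k\|^2e\preceq C_k+\delta_{\max}tJ_kv_k.$$

This implies (3.2), because $Q_{k+1}\delta_k\le\delta_{\max}$ and $J_kv_k\preceq0$. By (2.4) and $v_k\ne0$, all small $t$ therefore satisfy (3.2). So $\alpha_k$ exists and $x_{k+1}\in C$. If $\alpha_k<1$, then $t=2\alpha_k\le1$ violates (3.2), which proves (3.7).

By (3.3) and (3.2),

$$C_k-C_{k+1}=\frac{C_k-F(x_{k+1})}{Q_{k+1}}\succeq-\delta_k\alpha_kJ_kv_k\succeq0.$$

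This gives (3.5). Since $\delta_{\min}\le1/Q_{k+1}\le1$, it also gives (3.6) and $F(x_{k+1})\preceq C_{k+1}$, which completes the induction. □

As in [17], we assume from here on that $\{x_k\}$ is infinite; finite termination is covered by Remarks 4.1 and 5.1. By (3.5), the sequence $\{C_k\}$ is nonincreasing. More precisely, (3.4) and (3.5) yield

$$\frac{\delta_{\min}}{2\beta}\,\alpha_k\|v_k\|^2\le C_k^i-C_{k+1}^i,\qquad i=1,\dots,m. \tag{3.8}$$

Define

$$T:=\{z\in C:F(z)\preceq C_k\text{ for all }k\ge0\}.$$

**Lemma 3.1.** *If $x_k\to x^*$ along an infinite index set $K$, then $x^*\in T$, and $v_k\to0$ along $K$.*

*Proof.* The point $x^*$ lies in the closed set $C$. For $k\ge l$ we have $F(x_k)\preceq C_k\preceq C_l$. Letting $k\to\infty$ in $K$ gives $F(x^*)\preceq C_l$ for every $l$, so $x^*\in T$.

In particular, $\{C_k\}$ is bounded below and hence converges. Since $\alpha_k^2\le\alpha_k$, inequality (3.8) shows that $h_k:=\alpha_kv_k\to0$. By (3.7), for each $k$ either $v_k=h_k$ or $\|v_k\|<\omega(x_k,2h_k)/c$. In view of (2.4), $v_k\to0$ along $K$. □

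## 4. Convergence Analysis: The Nonconvex Case

Here $F$ need not be convex. The first result is [17, Theorem 4.1], without its hypothesis $T\neq\emptyset$.

**Theorem 4.1.** *Each accumulation point of a sequence $\{x_k\}$ generated by Algorithm 3.1 is Pareto stationary for* (1.1).

*Proof.* Let $x_k\to x^*$ along $K$, and fix $z\in C$ and $t\in(0,1]$. Since $t(z-x_k)\in C-x_k$, condition (3.1) gives

$$\varphi_{x_k}(v_k)\le(1-\sigma)\varphi_{x_k}\big(t(z-x_k)\big).$$

The map $(x,v)\mapsto\varphi_x(v)$ is continuous, and $v_k\to0$ along $K$ by Lemma 3.1. Taking the limit and dividing by $(1-\sigma)t$, we get

$$0\le\beta\max_i\langle\nabla f_i(x^*),z-x^*\rangle+\frac t2\|z-x^*\|^2.$$

Letting $t\downarrow0$ rules out $J_F(x^*)(z-x^*)\prec0$. □

**Remark 4.1.** If the algorithm stops at $x_k$, then $x_k$ is Pareto stationary. This is immediate when some $\nabla f_i(x_k)$ is zero. When $v_k=0$, the preceding proof applies with $x^*=x_k$ and no limit in $k$.

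The second result is [17, Theorem 4.2].

**Theorem 4.2.** *Suppose that each $\nabla f_i$ is Lipschitz on $C$ with constant $L_i>0$, and that $f_i\ge f_i^{\min}\in\mathbb R$ on $C$ for all $i$ in a nonempty set $I\subseteq\{1,\dots,m\}$. Put $L_{\max}:=\max_iL_i$, $F^{\min}:=\min_{i\in I}f_i^{\min}$, $F^{\max}:=\max_if_i(x_0)$, and*

$$\alpha_{\min}:=\min\Big\{1,\frac{1-\delta_{\max}}{2\beta L_{\max}}\Big\},\qquad M:=\frac{\delta_{\min}\alpha_{\min}}{2\beta}.$$

*Then the directions of Algorithm 3.1 satisfy $v_k\to0$ and*

$$\min_{0\le l\le k-1}\|v_l\|\le\sqrt{\frac{F^{\max}-F^{\min}}{Mk}},\qquad k\ge1.$$

*Proof.* The Lipschitz condition gives $\omega(x,h)\le L_{\max}\|h\|/2$. If $\alpha_l<1$, then (3.7) yields $c<L_{\max}\alpha_l$. Thus $\alpha_l\ge\alpha_{\min}$ for all $l$. Summing (3.8) for some $i\in I$, we obtain

$$M\sum_{l=0}^{k-1}\|v_l\|^2\le C_0^i-C_k^i\le f_i(x_0)-f_i(x_k)\le F^{\max}-F^{\min}.$$

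Both assertions follow. □

## 5. Convergence Analysis: The Convex Case

The following notion comes from [8, 10].

**Definition 5.1.** A direction $v\in C-x$ is *scalarization compatible* (*s-compatible*) at $x\in C$ if $v=P_{C-x}(-\beta J_F(x)^\top\lambda)$ for some $\lambda\in\Lambda^m$.

We also use the assumption of [17]:

**(A1)** The set $T$ is nonempty.

We now prove the main theorem, with the hypotheses and conclusion of [17, Theorem 5.1].

**Theorem 5.1.** *Let $F$ be convex, and let $\{x_k\}$ be generated by Algorithm 3.1 with $v_k$ s-compatible at $x_k$ for every $k$. If* (A1) *holds, then $\{x_k\}$ converges, and its limit is weak Pareto optimal for* (1.1).

*Proof.* Write $v_k=P_{C-x_k}(-\beta J_k^\top\lambda^k)$ with $\lambda^k\in\Lambda^m$. For any $z\in C$, apply (2.2) with $w=z-x_k$, and then (2.1), to get

$$\langle v_k,x_k+v_k-z\rangle\le\beta\langle\lambda^k,J_k(z-x_k-v_k)\rangle\le\beta\langle\lambda^k,F(z)-F(x_k)-J_kv_k\rangle. \tag{5.1}$$

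Both assertions follow from this inequality.

*Convergence.* Let $z\in T$ and $k\ge1$, so that $F(z)\preceq C_{k-1}$. By (3.6) at index $k-1$ and (3.5) at index $k$,

$$\delta_{\min}\alpha_k\big(F(z)-F(x_k)-J_kv_k\big)\preceq\alpha_k(C_{k-1}-C_k)+(C_k-C_{k+1})\preceq C_{k-1}-C_{k+1}.$$

The last vector is nonnegative, $0\preceq\lambda^k\preceq e$, and $\alpha_k^2\le2\alpha_k$. Hence (5.1) gives

$$\|x_{k+1}-z\|^2-\|x_k-z\|^2\le2\alpha_k\langle v_k,x_k+v_k-z\rangle\le\frac{2\beta}{\delta_{\min}}\langle e,C_{k-1}-C_{k+1}\rangle.$$

In other words,

$$E_k(z):=\|x_k-z\|^2+\frac{2\beta}{\delta_{\min}}\langle e,C_{k-1}+C_k\rangle$$

is nonincreasing in $k$. Its second term is nonincreasing and, since $z\in T$, bounded below. So this term and $E_k(z)$ both converge. Therefore $\|x_k-z\|$ converges for every $z\in T$.

By (A1), the sequence $\{x_k\}$ is then bounded and has an accumulation point $x^*$, which lies in $T$ by Lemma 3.1. The sequence $\|x_k-x^*\|$ converges and has a subsequence tending to zero. Thus $x_k\to x^*$.

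*Optimality.* Lemma 3.1 now gives $v_k\to0$. Fix any $z\in C$. In (5.1), bound the convex combination on the right by its largest term and let $k\to\infty$. This yields

$$0\le\max_i\big(f_i(z)-f_i(x^*)\big).$$

Hence no $z\in C$ satisfies $F(z)\prec F(x^*)$. □

**Remark 5.1.** If $F$ is convex, the directions are s-compatible, and the algorithm stops at $x_k$, then $x_k$ is weak Pareto optimal. This follows from (2.1) when some $\nabla f_i(x_k)$ is zero, and from (5.1) when $v_k=0$.

**Remark 5.2.** Assumption (A1) cannot be dropped: by Lemma 3.1, it holds whenever $\{x_k\}$ has an accumulation point.

**Remark 5.3.** Sections 3 and 5 use (3.1) only through (3.4). So Theorem 5.1 remains true if (3.1) is replaced by the test $\varphi_{x_k}(v_k)\le0$, which does not involve $\theta$. This test admits more s-compatible directions. For example, take $C=\mathbb R$, $m=2$, $\beta=1$, $f_1'(x)=1$ and $f_2'(x)=3$. The direction $v=-2$ is s-compatible and has $\varphi_x(v)=0$. Since $\theta(x)=-\frac12$, it violates (3.1) for every $\sigma<1$.

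## 6. Conclusion

We proved the three convergence theorems of [17] from one proposition on the line search and one lemma on convergent subsequences. For convex objectives, s-compatible directions and (A1), the single inequality (5.1) gives both the convergence of the iterates and the weak Pareto optimality of their limit. The convex theorem is therefore independent of the nonconvex theory, and under its hypotheses the relative accuracy requirement (3.1) can be replaced by a sign test.
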